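\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\FH}{\mathfrak{H}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\innp}[1]{\langle #1\rangle}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dhel}{d_{\mathrm{Hel}}}
\newcommand{\sy}{_{\mathrm{sym}}}
\newcommand{\sk}{_{\mathrm{skew}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

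\begin{document}
\title[Berry-Ess\'een bound for fOU processes in every dimension]{Sharp Berry-Ess\'een bound for the drift estimation of fractional Ornstein-Uhlenbeck processes in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least squares estimator of the drift matrix of a $d$-dimensional fractional Ornstein-Uhlenbeck process on $[0,T]$, with Hurst index $H\in[\frac12,\frac34]$. For stable drifts, the total variation distance between the normalized error and its Gaussian approximation is $O(d^{3/2}T^{-1/2}+dT^{4H-3})$, uniformly in $d$. The first term gains a factor $\log T$ at $H=\frac23$, and the bound is $O(d/\log T)$ at $H=\frac34$. For dissipative drifts we prove matching lower bounds for every $d$, which determines how fast the dimension may grow. The case $d=1$ contains the theorem of Chen, Kuang and Li \cite{CKL}.
\end{abstract}
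\maketitle

\section{Introduction}
The accuracy of normal approximation for drift estimators under fractional noise has been studied mostly for a single unknown parameter. A basic model with many parameters is the $d$-dimensional fractional Ornstein-Uhlenbeck (fOU) process
\begin{equation}\label{fOU}
\dif X_t=-AX_t\,\dif t+\dif B^H_t,\qquad X_0=0,\quad 0\le t\le T,
\end{equation}
where the coordinates of $B^H$ are independent fractional Brownian motions with known Hurst index $H\in[\frac12,\frac34]$. The matrix $A\in\R^{d\times d}$ is unknown. We assume that, for some $L\ge1$,
\begin{equation}\label{stable}
\|A\|\le L,\qquad \|e^{-tA}\|\le Le^{-t/L}\quad(t\ge0).
\end{equation}
Any matrix whose eigenvalues have positive real parts satisfies \eqref{stable} for some $L$. It need not be symmetric or diagonalizable. The least squares estimator is
\begin{equation}\label{LSE}
\hat A_T=A-\Big(\int_0^T\dif B^H_t\,X_t^\top\Big)\Big(\int_0^TX_tX_t^\top\dif t\Big)^{-1},
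\end{equation}
with a Skorohod integral. For $H=\frac12$ it is the maximum likelihood estimator. For $H>\frac12$ the Skorohod integral involves a correction that depends on $A$, so that, as discussed in \cite{CKL}, $\hat A_T$ is a theoretical benchmark and not a computable statistic.

For $d=1$ and $A=\theta$, this estimator was introduced by Hu and Nualart \cite{HN}, and its asymptotic normality is proved in \cite{HN,HNZ}. Using an inequality of Kim and Park \cite{KP2}, Chen, Kuang and Li \cite{CKL} bounded the Kolmogorov distance to the normal law by a constant times
\[
T^{-1/2}\ \ (H<\tfrac58),\qquad T^{-3/8+}\ \ (H=\tfrac58),\qquad T^{4H-3}\ \ (\tfrac58<H<\tfrac34),\qquad 1/\log T\ \ (H=\tfrac34).
\]
See also \cite{JLW}, \cite{KP1} for a lower bound at $H=\frac12$, \cite{CG} for $H<\frac12$, and \cite{EC} for discrete observations. For the closely related moment estimator and $H\in(\frac12,\frac34)$, Tudor and Yoshida \cite{TY} obtained an asymptotic expansion with a correction of order $T^{-1/2}\vee T^{4H-3}$. Optimal rates for the numerator of the estimator in the complex fOU model are given in \cite{CCL}.

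In these works the dimension is fixed. For large $d$, Marushkevych and Wallbrink \cite{MW} prove concentration and oracle inequalities for a Lasso estimator in \eqref{fOU}. These control the size of the error but not its law. We are not aware of a Berry-Ess\'een bound for \eqref{LSE} in growing dimension. We prove one that is sharp in both $T$ and $d$.

Let $\gamma(t)=H(2H-1)|t|^{2H-2}$, understood as the Dirac mass when $H=\frac12$. Matrices carry the Hilbert-Schmidt inner product $\innp{\cdot,\cdot}$ and norm $|\cdot|$. For $U\in\R^{d\times d}$ and $t>0$, put $g_U(t)=\frac12Ue^{-tA}$ and $g_U(-t)=g_U(t)^\top$. Let $N$ be the centered Gaussian matrix with
\begin{equation}\label{V}
\Var\innp{U,N}=\cV(U):=2\int_{J}|\gamma*g_U(v)|^2\dif v,\qquad
J=\begin{cases}\R,&H<\frac34,\\ [-T,T],&H=\frac34.\end{cases}
\end{equation}
Finally, let $\Sigma=\lim_{t\to\infty}\E X_tX_t^\top$ and $G=N\Sigma^{-1}$. The law of $G$ does not depend on $T$ when $H<\frac34$. We write $\dtv$ and $\dhel$ for the total variation and Hellinger distances.

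\begin{theorem}\label{main}
Let $H\in[\frac12,\frac34]$, $L\ge1$, and
\begin{equation}\label{rate}
\Psi=\begin{cases}
d^{3/2}T^{-1/2}+d\,T^{4H-3},& H\in[\frac12,\frac34)\setminus\{\frac23\},\\
d^{3/2}T^{-1/2}\log T+d\,T^{-1/3},& H=\frac23,\\
d/\log T,& H=\frac34.
\end{cases}
\end{equation}
There are positive constants $c,C,T_0$, depending only on $H$ and $L$, such that for all $d\ge1$, all $T\ge T_0$ and all $A$ satisfying \eqref{stable},
\begin{equation}\label{upper}
\dtv\big(\sqrt T(\hat A_T-A),G\big)\le\dhel\big(\sqrt T(\hat A_T-A),G\big)\le C\Psi .
\end{equation}
If in addition
\begin{equation}\label{diss}
\innp{Ax,x}\ge|x|^2/L\qquad(x\in\R^d),
\end{equation}
then
\begin{equation}\label{lower}
\dtv\big(\sqrt T(\hat A_T-A),G\big)\ge c\min\{1,\Psi\}.
\end{equation}
\end{theorem}

Let $d$ and $A$ vary with $T$, subject to \eqref{stable} and \eqref{diss} with $L$ fixed. Then the total variation distance tends to zero if and only if
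\[
d=\begin{cases}
o(T^{1/3}),&H\in[\frac12,\frac23),\\
o\big(T^{1/3}(\log T)^{-2/3}\big),&H=\frac23,\\
o(T^{3-4H}),&H\in(\frac23,\frac34),\\
o(\log T),&H=\frac34.
\end{cases}
\]
Thus the rate in fixed dimension changes at $H=\frac58$, while the admissible dimension changes at $H=\frac23$.

When $d=1$ and $A=\theta$, the variable $G$ has the limit law of \cite{HN} if $H<\frac34$, and has variance $\frac{4\theta}\pi\log T+O(1)$ if $H=\frac34$. So Theorem~\ref{main} gives the bounds of \cite{CKL} in a stronger distance, with $T^{-1/2}$ at $H=\frac58$. These scalar orders are the ones suggested by \cite{TY}. Our contribution is the treatment of matrix drifts, with the exact dependence on $d$. We do not know whether \eqref{diss} can be dropped from the lower bound.

The threshold $d^3\ll T$ parallels the one for Wishart matrices \cite{BDER,JL}. Wasserstein bounds for Wishart matrices with fractionally correlated entries are in \cite{NZ}, and the threshold for weighted Wishart matrices is due to Brennan, Bresler and Huang \cite{BBH}. We borrow from \cite{BBH} the idea of separating small and large weights, and from \cite{BDER,BBH} the cubic test statistic. Their results do not apply to \eqref{LSE}: its numerator is not symmetric, is built from kernels with no common eigenbasis, and depends on the same noise as its denominator. We use instead a chain of interpolations, each controlled by Gaussian integration by parts.

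Section~\ref{sec pre} collects the tools, and Theorem~\ref{main} is proved in Section~\ref{sec prf}.

\section{Preliminary}\label{sec pre}
The constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $H$ and $L$. We always take $T\ge T_0(H,L)$. For a linear map, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Hilbert-Schmidt norm. The symmetric and skew-symmetric parts of a matrix $V$ are $V\sy$ and $V\sk$. For a real random variable $\zeta$, we write $\zeta\prec a$ if $\|\zeta\|_{L^p}\le C_{p,H,L}\,a$ for every $p<\infty$. The covariance operator of a random matrix $F$, acting on $\R^{d\times d}$, is $\cC_F$. The letter $Z$ denotes a standard Gaussian element of $\R^{d\times d}$, independent of $B^H$.

Let $\FH$ be the completion of the step functions on $[0,T]$ for the inner product $\iint h(t)h'(s)\gamma(t-s)\dif t\dif s$. Recall that $\hat\gamma(\xi)=c_H|\xi|^{1-2H}$ with $c_H>0$. We view $k\in\FH^{\otimes2}$ as a Hilbert-Schmidt operator on $\FH$, and define the matrix of double Wiener-It\^o integrals
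\[
W(k)=\iint k(t,s)\,\dif B^H_t(\dif B^H_s)^\top,\qquad W(k)^\top=W(k^\top).
\]
Let $(e_i)$ be an orthonormal basis of $\FH$, and let $\Xi$ be the $d\times n$ standard Gaussian matrix with columns $B^H(e_1),\dots,B^H(e_n)$. Conditioning $W(k)$ on $\Xi$ replaces $k$ by its $n\times n$ compression, for which
\begin{equation}\label{finite}
W(k)=\Xi k\Xi^\top-(\tr k)I.
\end{equation}
Compression does not increase $|k|$ or $\|k\|$, nor $\tr k^3$ when $k\ge0$. The conditioned matrices converge in every $L^p$ as $n\to\infty$. Whenever we differentiate, we work with \eqref{finite}, write $D$ for the derivative in the Gaussian variables, and prove bounds that are uniform in $n$.

We use the following standard facts; see \cite{NP,Ver}.
\begin{itemize}
\item All $L^p$ norms of a Gaussian polynomial of bounded degree are equivalent (hypercontractivity).
\item $\Var f\le\E|Df|^2$ (the Poincar\'e inequality).
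\item An $a$-Lipschitz function of a standard Gaussian vector deviates from its median by more than $u$ with probability at most $2e^{-u^2/(2a^2)}$.
\item The Gaussian divergence $\delta$ satisfies $\E\,\delta(w)^2\le\E|w|^2+\E|Dw|^2$.
\end{itemize}
The Hanson-Wright inequality for $x^\top W(k)y$, with $x,y$ in a $\frac14$-net of the unit sphere, gives
\begin{equation}\label{HW}
\|W(k)\|\prec\sqrt d\,|k|+d\,\|k\|.
\end{equation}
We also need that, for $0\le\alpha<1$ and uniformly in $T$,
\begin{equation}\label{mult}
\int|\xi|^{\alpha}\big|\widehat{\one_{[0,T]}u}\big|^2\dif\xi\le C_\alpha\int|\xi|^\alpha|\hat u|^2\dif\xi .
\end{equation}
This follows from the boundedness of the Hilbert transform on $L^2(|\xi|^\alpha\dif\xi)$ \cite{St}.

For finite measures with densities $f_0,f_1$ with respect to a common measure, $\dhel^2=\int(\sqrt{f_0}-\sqrt{f_1})^2\le\int|f_0-f_1|$. For probability measures, $\dtv=\frac12\int|f_0-f_1|\le\dhel$. Both distances decrease under measurable maps and are jointly lower semicontinuous for weak convergence. The first lemma is a form of the classical bound of the Hellinger distance by the Fisher-Rao length of a path.

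\begin{lem}\label{path}
Let $(\mu_s)_{0\le s\le1}$ be finite measures on $\R^m$, and let $\psi>0$. Suppose that, for every $\phi\in C_c^\infty$ with $|\phi|\le1$, the map $s\mapsto\mu_s(\phi)$ is continuous on $[0,1]$ and $C^1$ on $(0,1)$, with
\[
|\partial_s\mu_s(\phi)|\le a(s)\big(\mu_s(\phi^2)+\psi^2\big)^{1/2},\qquad\int_0^1a(s)\dif s\le\psi .
\]
Then $\dhel(\mu_0,\mu_1)\le2\psi$.
\end{lem}
\begin{proof}
Put $y_s=(\mu_s(\phi^2)+\psi^2)^{1/2}$. The hypothesis applied to $\phi^2$ gives $|y_s'|\le a(s)/2$. Hence
\[
|\mu_1(\phi)-\mu_0(\phi)|\le\psi\big(\mu_0(\phi^2)^{1/2}+2\psi\big).
\]
By approximation this holds for all Borel $\phi$ with $|\phi|\le1$. Take $\phi=(f_1-f_0)/(f_1+f_0)$ and $\tau^2=\int(f_1-f_0)^2/(f_1+f_0)$. Then $\tau^2\le\psi(\tau+2\psi)$, so $\dhel\le\tau\le2\psi$.
\end{proof}

\begin{lem}\label{shift}
If $\zeta,\zeta'$ are real random variables with $L^4$ norms at most $K$, then
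\[
(\E\zeta-\E\zeta')^2\le4K^2\,\dtv(\zeta,\zeta')\,\dhel(\zeta,\zeta').
\]
\end{lem}
\begin{proof}
By the Cauchy-Schwarz inequality, the left side is at most $2\dtv\int x^2|f_0-f_1|$, and the last integral is at most $\dhel\cdot(\int x^4(\sqrt{f_0}+\sqrt{f_1})^2)^{1/2}\le2K^2\dhel$.
\end{proof}

The third lemma is Malliavin's integration by parts, arranged so that no dimension appears.

\begin{lem}\label{ibp}
Let $O$ be an open subset of a Euclidean space with the standard Gaussian measure. Let $\chi$ be a $C$-Lipschitz function with values in $[0,1]$ and support in $O$. Let $\Phi,R:O\to\R^m$ be smooth, and suppose that on $O$, for all vectors $V$ and $h$,
\begin{equation}\label{hyp}
|D\Phi^*V|\ge c|V|,\qquad|D^2\innp{V,\Phi}|\le C|V|,\qquad|D^2\Phi[h,\cdot]|\le C|h|.
\end{equation}
Then, for $\phi\in C_c^\infty(\R^m)$ and with $C'$ depending only on $c$ and $C$,
\[
\big|\E\,\chi\innp{\nabla\phi(\Phi),R}\big|\le C'\big(\E\,\one_O\phi(\Phi)^2\big)^{1/2}\big(\E\,\one_O(|R|^2+|DR|^2)\big)^{1/2}.
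\]
\end{lem}
\begin{proof}
Put $V=(D\Phi D\Phi^*)^{-1}R$ and $u=D\Phi^*V$. Then $D\Phi\,u=R$ and $|u|+|V|\le C|R|$. Let $\Pi$ be the orthogonal projection onto the range of $D\Phi^*$. Differentiating $u=D\Phi^*V$ and $D\Phi\,u=R$ gives
\[
(I-\Pi)Du=(I-\Pi)\sum_aV_aD^2\Phi_a,\qquad
\Pi Du=D\Phi^*(D\Phi D\Phi^*)^{-1}\big(DR-D^2\Phi[u,\cdot]\big).
\]
Hence $|D(\chi u)|\le C(|R|+|DR|)\one_O$. The expectation in question equals $\E\,\phi(\Phi)\delta(\chi u)$, and the Cauchy-Schwarz inequality ends the proof.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec prf}
Let $\ell=\ell_T$ be $1$ if $H<\frac34$ and $\log T$ if $H=\frac34$. Put
\[
\lambda=T^{2H-3/2}\ell^{-1/2},\qquad\eta=d\lambda^2,\qquad\eps=d^{3/2}T^{-1/2}.
\]
Note that $\ell/T\le\lambda^2\le1$ and $\eta\le\Psi$. By \eqref{LSE}, $\sqrt T(\hat A_T-A)=-MS^{-1}$, where
\[
M=\frac1{\sqrt T}\int_0^T\dif B^H_tX_t^\top,\qquad S=\frac1T\int_0^TX_tX_t^\top\dif t,\qquad\bar S=\E S,\qquad\Delta=S-\bar S.
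\]
The matrix $S$ is a.s.\ invertible, because the values of $X$ at $d$ distinct positive times have a joint density and so span $\R^d$. Define the invertible linear map
\[
\cN(x)=\ell^{-1/2}(xA^\top)\sy+(xA^\top)\sk,
\]
whose norm is at most $L$, and set
\begin{equation}\label{ratio}
Y=\cN(MS^{-1}\Sigma)=F+R,\quad F=\cN(M),\quad R=\cN\big(M(S^{-1}\Sigma-I)\big),\quad G'=\cN(N).
\end{equation}
Since $N$ and $-N$ have the same law, the distances in Theorem~\ref{main} equal those between $Y$ and $G'$.

We begin with the kernels. For a function $q$ on $\R$, let $k[q](t,s)=q(t-s)$ on $[0,T]^2$. Call $q$ \emph{short} if $|q(t)|\le Ce^{-c|t|}$. For short $q$, splitting the convolution at $|t|=|v|/2$ gives
\begin{equation}\label{decay}
|\gamma*q(v)|\le C(1+|v|)^{2H-2},\qquad\text{and}\qquad|\gamma*q(v)|\le C(1+|v|)^{2H-3}\ \text{ if }\textstyle\int q=0.
\end{equation}
Put $p_b(t)=\frac b2e^{-b|t|}$ and $\kappa_b=(T\ell)^{-1/2}k[p_b]$.

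\begin{lem}\label{kernel}
\begin{itemize}
\item[(a)] If $q$ is short, with scalar or matrix values, then
\[
|k[q]|^2=\int(T-|v|)_+|\gamma*q(v)|^2\dif v+O(\ell).
\]
\item[(b)] If $|k(t,s)|\le Ce^{-c|t-s|}$, then $|k|\le C\sqrt{T\ell}$ and $\|k\|\le C\lambda\sqrt{T\ell}$.
\item[(c)] If $q$ is scalar and short and $\int q=0$, then $|k[q]|\le C\sqrt T$ and $\|k[q]\|\le C$.
\item[(d)] For $2/T\le b\le1$ we have $0\le\kappa_b\le C\lambda I$ and
\[
|\kappa_b|^2\le Cb^{3-4H}\ell_{bT}/\ell_T,\qquad\|\kappa_1-\kappa_b\|\le Cb^{1-2H}(T\ell)^{-1/2}.
\]
Moreover, $d^{3/2}\tr\kappa_b^3$ is at most $C(\eps+\eta^{3/2})$ if $H\ne\frac23$, and at most $C\eps\log T$ if $H=\frac23$.
\item[(e)] If $H=\frac23$, then $d^{3/2}\tr\kappa_1^3\ge c\,\eps\log T$.
\end{itemize}
\end{lem}
\begin{proof}
We have $|k[q]|^2=\int_{[0,T]^4}\innp{q(t-s),q(t'-s')}\gamma(t-t')\gamma(s-s')$. With $x=t-s$, $y=t'-s'$ and $v=t-s'$, this becomes
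\[
\int_{\R^3}\innp{q(x),q(y)}\gamma(v-x)\gamma(v-y)\big(T-\operatorname{diam}\{0,y,v,v-x\}\big)_+\dif x\dif y\dif v .
\]
The last factor differs from $(T-|v|)_+$ by at most $(|x|+|y|)\one_{\{|v|\le T\}}$, so \eqref{decay} gives (a). Since $\gamma\ge0$, the Hilbert-Schmidt bounds in (b) and (c) follow, and they hold for every horizon $T\ge2$. The one in (d) follows from (b) on $[0,bT]$ by the substitution $t\mapsto bt$.

Let $\mathsf R$ and $\mathsf K$ be the operators on $L^2[0,T]$ with kernels $\gamma(t-s)$ and $k(t,s)$. As an operator on $\FH$, $k$ is unitarily equivalent to $\mathsf R^{1/2}\mathsf K\mathsf R^{1/2}$. Schur's test gives $\|\mathsf K\|\le C$ and $\|\mathsf R\|\le CT^{2H-1}$, which completes (b).

For step functions $h_1,h_2$, put $u_i=\one_{[0,T]}(\gamma*h_i)$. Then $\innp{k[q],h_1\otimes h_2}=\iint q(t-s)u_1(t)u_2(s)\dif t\dif s$, and $\int|\xi|^{2H-1}|\hat u_i|^2\le C|h_i|_\FH^2$ by \eqref{mult}. Hence
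\[
\|k[q]\|\le C\sup_\xi|\hat q(\xi)||\xi|^{1-2H}.
\]
In (c) we have $|\hat q|\le C(1\wedge|\xi|)$, and in (d) we have $0\le\hat p_1-\hat p_b\le1\wedge(\xi/b)^2$. This proves (c) and the bound on $\|\kappa_1-\kappa_b\|$.

Since $0\le\hat p_b\le1$, we have $0\le k[p_b]\le\mathsf R$ under the above equivalence. Splitting $\hat\gamma$ at $|\xi|=j/T$ writes $\mathsf R$ as a sum of two positive operators, one of trace at most $CT(j/T)^{2-2H}$ and one of norm at most $C(T/j)^{2H-1}$. So the $j$th eigenvalue of $k[p_b]$ is at most $C(T/j)^{2H-1}$, and
\[
\tr k[p_b]^3\le C\sum_{j\le T}(T/j)^{6H-3}+C|k[p_b]|^2 .
\]
The sum has order $T$, $T\log T$ or $T^{6H-3}$ according as $H<\frac23$, $H=\frac23$ or $H>\frac23$. This completes (d).

For (e), take $k=k[p_1]$. The kernel of $\mathsf K\mathsf R$ is at least $c(1+|t-s|)^{-2/3}$. Integrating over triples in $[0,T]^3$ according to their diameter $v$, we get $\tr(\mathsf K\mathsf R)^3\ge cT\int_0^{T/2}v(1+v)^{-2}\dif v\ge cT\log T$.
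\end{proof}

For $\nu\le1$, let $\cW(\nu)$ be the class of random matrices of the form
\[
\sum_jP_jW(k_j)Q_j,\qquad\sum_j\|P_j\|\|Q_j\|\le C,\quad|k_j|\le1,\quad\|k_j\|\le\nu,
\]
with deterministic $P_j,Q_j\in\R^{d\times d}$. Up to the value of $C$, this class is stable under sums, transposition, and multiplication by matrices of bounded operator norm.

\begin{lem}\label{class}
Let $\Phi\in\cW(\nu)$ and $\Phi'\in\cW(\nu')$, and put $\Gamma(\Phi,\Phi')=D\Phi(D\Phi')^*-\E[D\Phi(D\Phi')^*]$. Then
\begin{itemize}
\item[(a)] $\innp{V,\Phi}\prec|V|$, \ $|\Phi|\prec d$, \ $\|\Phi\|\prec\sqrt d+d\nu$, \ $\|D\Phi\|\prec1+\sqrt d\,\nu$;
\item[(b)] $|D^2\Phi[h,h']|\le C\nu|h||h'|$, \ $|D^2\Phi[h,\cdot]|\le C\sqrt d\,\nu|h|$, \ $|D^2\innp{V,\Phi}|\le C|V|$;
\item[(c)] $\|\Gamma(\Phi,\Phi')\|\prec\sqrt d\,\nu'+d\nu\nu'$, \ $|\Gamma(\Phi,\Phi')|\prec d^{3/2}\nu'$.
\end{itemize}
\end{lem}
\begin{proof}
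By the triangle inequality we may take $\Phi=W(k)$ and $\Phi'=W(k')$. Then
\[
D\Phi[h]=hk\Xi^\top+\Xi kh^\top,\qquad D^2\Phi[h,h']=hkh'^\top+h'kh^\top .
\]
The map $h'\mapsto hkh'^\top$ has Hilbert-Schmidt norm $\sqrt d\,|hk|$, and the bilinear form $\innp{V,hkh'^\top}$ has Hilbert-Schmidt norm $|V||k|$. This gives (b). Part (a) follows from $\Var\innp{V,\Phi}\le2|V|^2|k|^2$, from \eqref{HW}, and from $\|\Xi k\|^2\le\|W(kk^\top)\|+|k|^2$.

For (c), note that $D\innp{V,\Phi}=V\Xi k^\top+V^\top\Xi k$, and that the centered version of $\innp{V\Xi k,V'\Xi k'}$ is $\innp{VW(kk'^\top),V'}$. So $\Gamma(\Phi,\Phi')$ is a sum of four operators. Up to transpositions, each is right multiplication by some $W(k'')$ with $|k''|\le\nu'$ and $\|k''\|\le\nu\nu'$. Right multiplication by $x$ has operator norm $\|x\|$ and Hilbert-Schmidt norm $\sqrt d\,|x|$. Now use \eqref{HW} and $|W(k'')|\prec d|k''|$.
\end{proof}

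The next lemma shows that the long memory of $F$ is carried by a single weighted Wishart matrix, which does not depend on $A$.

\begin{lem}\label{structure}
We have $cI\le\Sigma\le CI$ and $\|\bar S-\Sigma\|\le C/T$. The matrices $\bar M=M/\sqrt\ell$, $\bar\Delta=\sqrt{T/\ell}\,\Delta$ and $F$ belong to $\cW(\lambda)$, and
\begin{equation}\label{decomp}
F=W(\kappa_1)+F_*,\qquad F_*\in\cW(T^{-1/2}).
\end{equation}
\end{lem}
\begin{proof}
The matrix $\E X_tX_t^\top=\iint_{[0,t]^2}e^{-uA}e^{-vA^\top}\gamma(u-v)\dif u\dif v$ is bounded in operator norm and lies within $Ce^{-t/L}$ of
\begin{equation}\label{Sigma}
\Sigma=\frac1{2\pi}\int\mathsf A_\xi\mathsf A_\xi^*\,\hat\gamma(\xi)\dif\xi,\qquad\mathsf A_\xi=(A+i\xi)^{-1}.
\end{equation}
Since $\mathsf A_\xi\mathsf A_\xi^*\ge(L+|\xi|)^{-2}I$, the first assertions follow.

The matrix $P=\int_0^\infty e^{-tA^\top}e^{-tA}\dif t$ satisfies $cI\le P\le CI$ and $A^\top P+PA=I$. Hence, for a large constant $\beta$ and some constant $\varrho\in(0,1)$,
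\[
(I-A/\beta)^\top P(I-A/\beta)=P-\beta^{-1}I+\beta^{-2}A^\top PA\le\varrho^4P .
\]
Thus $A_j=\varrho^{-j}(I-A/\beta)^j$ satisfies $\|A_j\|\le C\varrho^j$, and
\[
e^{-tA}\one_{\{t>0\}}=\sum_{j\ge0}q_j(t)A_j,\qquad 0\le q_j(t)=e^{-\beta t}\frac{(\varrho\beta t)^j}{j!}\one_{\{t>0\}}\le e^{-(1-\varrho)\beta|t|}.
\]
It follows that
\[
M=\frac1{\sqrt T}\sum_jW(k[q_j])A_j^\top,\qquad\Delta=\frac1T\sum_{i,j}A_iW(k_{ij})A_j^\top,
\]
where $0\le k_{ij}(u,v)=\int_0^Tq_i(t-u)q_j(t-v)\dif t\le Ce^{-c|u-v|}$. Lemma~\ref{kernel}(b) gives $\bar M,\bar\Delta\in\cW(\lambda)$.

Let $m_j=\int q_j$. Then $\sum_jm_jAA_j=I$, so
\[
MA^\top=\frac1{\sqrt T}W(k[p_1])+\frac1{\sqrt T}\sum_jW(k[q_j-m_jp_1])(AA_j)^\top .
\]
The first term is symmetric, and the second lies in $\cW(T^{-1/2})$ by Lemma~\ref{kernel}(c). This proves \eqref{decomp}, and hence $F\in\cW(\lambda)$.
\end{proof}

\begin{lem}\label{cov}
The operators $\cC_{G'}$ and $\cC_F$ lie between $cI$ and $CI$, and for all $V\in\R^{d\times d}$,
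\begin{equation}\label{deficit}
c\lambda^2|V\sy|^2-C\ell T^{-1}|V|^2\le\innp{(\cC_{G'}-\cC_F)V,V}\le C\lambda^2|V|^2 .
\end{equation}
\end{lem}
\begin{proof}
Put $U=\cN^*V=(\ell^{-1/2}V\sy+V\sk)A$, so that $\innp{\cC_{G'}V,V}=\cV(U)$. Then $m:=\int g_U=\ell^{-1/2}V\sy$ and $|V|^2\asymp|U|^2+\ell|m|^2$. Write $g_U=mp_1+r$. Here $r/|U|$ is short and $\int r=0$, so \eqref{decay} gives $\cV(U)\le C|V|^2$.

For the lower bound, observe that
\[
2(A^\top-i\xi)\,\hat g_U(\xi)\,(A+i\xi)=A^\top U+U^\top A+i\xi(U^\top-U).
\]
For $\xi\in[1,2]$ this gives
\[
|\hat g_U(\xi)|\ge c\big(|A^\top U+U^\top A|+|U-U^\top|\big)\ge c|A^\top U+UA|\ge c|U|,
\]
where the last step uses $U=\int_0^\infty e^{-tA^\top}(A^\top U+UA)e^{-tA}\dif t$. By Plancherel's formula, $\int\innp{\gamma*g_U,g_U}\ge c|U|^2$. The part of this integral outside $[-T,T]$ is $O(e^{-cT}|U|^2)$, so the Cauchy-Schwarz inequality gives $\cV(U)\ge c|U|^2$. If $H=\frac34$, then $\gamma*p_1(v)\asymp(1+|v|)^{-1/2}$, and so also $c\sqrt\ell\,|m|\le\cV(U)^{1/2}+C|U|$. In all cases, $\cV(U)\ge c|V|^2$.

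Next, $\innp{\cC_FV,V}=\Var\innp{U,M}=2T^{-1}|k[g_U]|^2$. With $w(v)=1\wedge(|v|/T)$, Lemma~\ref{kernel}(a) gives
\[
\innp{(\cC_{G'}-\cC_F)V,V}=2\int_Jw\,|m\,\gamma*p_1+\gamma*r|^2\dif v+O(\ell T^{-1}|U|^2).
\]
We have $\int_Jw\,(\gamma*p_1)^2\asymp T^{4H-3}=\ell\lambda^2$, and $\int w|\gamma*r|^2\le C|U|^2/T$ by \eqref{decay}. This proves \eqref{deficit}. The bounds on $\cC_F$ follow because $\lambda\to0$ as $T\to\infty$.
\end{proof}

Part (b) of the next lemma is a Hellinger version of the treatment of large weights in \cite[Lemmas 2.2 and 2.3]{BBH}. We prove it by the iterated integration by parts used for cumulants in \cite[Chapter 8]{NP}.

\begin{lem}\label{wishart}
Let $\cD$ and $\cD'$ be covariance operators on $\R^{d\times d}$.
\begin{itemize}
\item[(a)] If $\cD,\cD'\ge cI$, then $\dhel(\cD^{1/2}Z,\cD'^{1/2}Z)\le C|\cD-\cD'|$.
\item[(b)] Let $F_0=W(\kappa)$ be as in \eqref{finite}, with $\kappa\ge0$ and $\cD-\cC_{F_0}\ge cI$. If $d\|\kappa\|^2$ is less than a small constant, then
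\[
\dhel\big(F_0+(\cD-\cC_{F_0})^{1/2}Z,\ \cD^{1/2}Z\big)\le Cd^{3/2}\tr\kappa^3 .
\]
\end{itemize}
\end{lem}
\begin{proof}
Let $\mathsf p(V)=\innp{\mathsf P,V^{\otimes j}}$, where $\mathsf P$ is a symmetric tensor and $j\ge1$. The top chaos component of $\mathsf p(Z)$ is the multiple integral $I_j(\mathsf P)$, so $j!|\mathsf P|^2\le\Var\mathsf p(Z)$. For $\Phi=x+\cD^{1/2}Z$ with $\cD\ge cI$, integrating by parts $j$ times gives
\begin{equation}\label{hermite}
\big|\E\,\mathsf p(\nabla)\phi(\Phi)\big|=\big|\E\,\phi(\Phi)I_j\big((\cD^{-1/2})^{\otimes j}\mathsf P\big)\big|\le C^j\big(\E\phi(\Phi)^2\big)^{1/2}\big(\Var\mathsf p(Z)\big)^{1/2}.
\end{equation}
Part (a) follows from the case $j=2$ and Lemma~\ref{path}, applied along the segment from $\cD$ to $\cD'$.

For (b), let $\Phi_s=sF_0+(\cD-s^2\cC_{F_0})^{1/2}Z$, and define the homogeneous polynomials
\[
\mathsf q_j(V)=\innp{V\sy^j,W(\kappa^j)},\qquad\mathsf c_j(V)=\tr(V\sy^j)\,\tr\kappa^j .
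\]
We have $\mathsf q_j(V)=\delta(V\sy^j\Xi\kappa^j)$ and $D\innp{V,F_0}=2V\sy\Xi\kappa$. Integration by parts in $\Xi$ therefore gives
\[
\E\,\mathsf q_j(\nabla)\phi(\Phi_s)=2s\,\E\,(\mathsf q_{j+1}+\mathsf c_{j+1})(\nabla)\phi(\Phi_s),
\]
first for $\phi=e^{i\innp{V,\cdot}}$ and then for $\phi\in C_c^\infty$ by Fourier inversion. Since $\Var\innp{V,F_0}=2\mathsf c_2(V)$, for any $m\ge3$ we obtain
\begin{align*}
\partial_s\E\phi(\Phi_s)&=\E(\mathsf q_1-2s\mathsf c_2)(\nabla)\phi(\Phi_s)\\
&=\sum_{j=3}^m(2s)^{j-1}\E\,\mathsf c_j(\nabla)\phi(\Phi_s)+(2s)^{m-1}\E\,\mathsf q_m(\nabla)\phi(\Phi_s).
\end{align*}
Take $m=d+2$, so that $\E\|Z\|^{2j}\le(Cd)^j$ for $j\le m$. The Poincar\'e inequality gives $\Var\tr Z\sy^j\le j^2d\,\E\|Z\|^{2j-2}\le(Cd)^j$. Also $\E\,\mathsf q_m(Z)^2\le2d(Cd)^m\tr\kappa^{2m}$. Finally, $\tr\kappa^j\le\|\kappa\|^{j-3}\tr\kappa^3$ and $(\tr\kappa^{2m})^{1/2}\le\|\kappa\|^{m-3}\tr\kappa^3$. Applying \eqref{hermite} conditionally on $\Xi$ and writing $z=C\sqrt d\,\|\kappa\|$, we get
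\[
|\partial_s\E\phi(\Phi_s)|\le Cd^{3/2}\tr\kappa^3\Big(\sum_{j\ge0}z^j+\sqrt d\,z^{d-1}\Big)\big(\E\phi(\Phi_s)^2\big)^{1/2}.
\]
The bracket is bounded when $z\le\frac12$, and Lemma~\ref{path} applies.
\end{proof}

The following lemma is the main step of the upper bound.

\begin{lem}\label{core}
There is a constant $c_0>0$ such that $\dhel(Y,\cC_F^{1/2}Z)\le C\Psi$ whenever $\Psi\le c_0$.
\end{lem}
\begin{proof}
Take $c_0\le1$. Then $d\le T^{1/3}$, $\eta\le c_0$ and $\ell\eps\le\Psi$.

If $H<\frac34$, let $b$ be a small constant and $\nu=T^{-1/2}$. If $H=\frac34$, let $b=(\log T)^2/T$ and $\nu=(\log T)^{-3/2}$. Put $F_0=W(\kappa_b)$ and $F_1=F-F_0$. By Lemma~\ref{kernel}(d), \eqref{decomp} and Lemma~\ref{cov},
\begin{equation}\label{split}
\cC_{F_0}\le2|\kappa_b|^2I\le\tfrac14\cC_F,\qquad F_1\in\cW(\nu),\qquad\nu\le\lambda,\qquad d^{3/2}\nu\le\Psi .
\end{equation}
By lower semicontinuity, it suffices to prove the bound after conditioning $M,\Delta,F_0,F_1$ on $\Xi$, with $n$ large, and defining $Y$ from the conditioned matrices by \eqref{ratio} (with $Y=0$ if $S$ is singular). We then still have $\cC_F\ge cI$ and $\cC_{F_0}\le\frac12\cC_F$.

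\smallskip\noindent\emph{Step 1: localization.}
Let $\sigma=\min_{|V|=1}|DF^*V|$. We have $DF\,DF^*=2\cC_F+\Gamma(F,F)$, and $\|\Gamma(F,F)\|\prec\sqrt\eta$ by Lemma~\ref{class}(c). So the median of $\sigma$ is at least $c$ if $c_0$ is small. Put
\[
\omega=\sigma^{-1}+\|DF\|+\|DF_1\|+\|D\bar M\|+\|D\bar\Delta\|+T^{-1/4}\big(\|\bar M\|+\|\bar\Delta\|\big).
\]
By Lemma~\ref{class}, $\sigma$ and the four norms of derivatives are $C\lambda$-Lipschitz, these four norms have bounded medians, and $\|\bar M\|+\|\bar\Delta\|\prec\sqrt d\le T^{1/6}$. Concentration and Markov's inequality give a constant $K$ with
\[
\PP(\omega>K)\le Ce^{-c/\lambda^2}+CT^{-2}\le C\lambda^4\le C\Psi^2 .
\]
Let $O=\{\omega<K+2\}$ and $\chi=1\wedge(K+1-\omega)_+$. On $O$ the function $\omega$ is locally Lipschitz with $|D\omega|\le C$. Hence $\chi$ is $C$-Lipschitz, its support lies in $O$, and $\PP(\chi<1)\le C\Psi^2$.

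In the next two steps we choose a path $\Phi_s$ and put $\mu_s(\phi)=\E\,\chi\phi(\Phi_s)$. The measure $\mu_s$ is within Hellinger distance $C\Psi$ of the law of $\Phi_s$, and
\begin{equation}\label{local}
\E\,\one_O\phi(\Phi_s)^2\le\mu_s(\phi^2)+C\Psi^2\qquad(|\phi|\le1).
\end{equation}

\smallskip\noindent\emph{Step 2: removing the denominator.}
Take $\Phi_s=F+sR$, so that $\partial_s\mu_s(\phi)=\E\,\chi\innp{\nabla\phi(\Phi_s),R}$. Put
\[
\Upsilon=S^{-1}\Sigma-I,\qquad\vartheta=\ell T^{-1/2}(1+\|\bar M\|+\|\bar\Delta\|)\prec\ell\sqrt{d/T}.
\]
On $O$ we have $\vartheta\le C\ell T^{-1/4}$ and $\|S^{-1}\|\le C$. Since $\Upsilon=-S^{-1}(S-\Sigma)$ and $D\Upsilon[h]=-S^{-1}D\Delta[h]S^{-1}\Sigma$, we have on $O$
\[
|R|\le C\vartheta|\bar M|,\qquad\|DR\|\le C\vartheta,\qquad|DR|\le Cd\vartheta .
\]
The last bound holds because $DR$ has rank at most $d^2$. Thus $\one_O(|R|+|DR|)\prec\ell\eps\le\Psi$. Also $|D\Phi_s^*V|\ge(\sigma-C\vartheta)|V|\ge c|V|$ on $O$.

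We check the two second-order conditions in \eqref{hyp}. They hold for $F$ by Lemma~\ref{class}(b), as $\sqrt d\,\lambda\le1$. The derivative $D^2(M\Upsilon)[h,h']$ contains the terms
\[
D^2M[h,h']\,\Upsilon\qquad\text{and}\qquad-MS^{-1}D^2\Delta[h,h']S^{-1}\Sigma,
\]
which satisfy both conditions with constant $C\vartheta$, again by Lemma~\ref{class}(b). Up to exchanging $h$ and $h'$, its other four terms have the form $P\,a[h]\,P'a'[h']\,P''$, where $a,a'\in\{D\bar M,D\bar\Delta\}$ and $\|P\|\|P'\|\|P''\|\le C\ell T^{-1/2}$ on $O$. On $\R^{d\times d}$, the map $y\mapsto xy$ and the form $(x,y)\mapsto\innp{V,xy}$ have Hilbert-Schmidt norms $\sqrt d\,|x|$ and $\sqrt d\,|V|$. So these terms satisfy both conditions with constant $C\ell\sqrt{d/T}\le C$.

Lemma~\ref{ibp}, \eqref{local} and Lemma~\ref{path} now give $\dhel(Y,F)\le C\Psi$.

\smallskip\noindent\emph{Step 3: replacing $F_1$ by a Gaussian matrix.}
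Let $\cD_s=\cC_F-\cC_{F-sF_1}$. Since $F-sF_1=(1-s)F+sF_0$, convexity of the variance gives $\cD_s\ge\frac s2\cC_F\ge csI$. Take
\[
\Phi_s=F-sF_1+\cD_s^{1/2}Z,\qquad\Gamma_s=\Gamma(F-sF_1,F_1).
\]
Then
\begin{align*}
\partial_s\mu_s(\phi)&=-\E\,\chi\innp{\nabla\phi(\Phi_s),F_1}+\tfrac12\E\,\chi\innp{\nabla^2\phi(\Phi_s),\partial_s\cD_s}\\
&=-\tfrac12\E\,\chi\innp{\nabla^2\phi(\Phi_s),\Gamma_s}-\tfrac12\E\innp{\nabla\phi(\Phi_s),DF_1[D\chi]}\\
&=-\tfrac12\E\,\chi\innp{\nabla\phi(\Phi_s),\Gamma_s\cD_s^{-1/2}Z}-\tfrac12\E\,\phi(\Phi_s)\innp{DF_1[D\chi],\cD_s^{-1/2}Z}.
\end{align*}
The second line uses $F_1=\frac12\delta DF_1$ and the fact that $\partial_s\cD_s$ is the symmetric part of $\E[D(F-sF_1)DF_1^*]$. The third line is an integration by parts in $Z$.

The vector $DF_1[D\chi]$ is bounded and vanishes a.e.\ on $\{\chi=1\}$, so the last term is $O(s^{-1/2}\Psi^2)$. To the first term we apply Lemma~\ref{ibp} in the variables $(\Xi,Z)$, with $R_s=\Gamma_s\cD_s^{-1/2}Z$. The second-order conditions hold by Lemma~\ref{class}(b), and on $O\times\R^{d\times d}$,
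\[
|D\Phi_s^*V|^2\ge\big((\sigma-s\|DF_1\|)_+^2+cs\big)|V|^2\ge c|V|^2 .
\]
As $R_s$ is a polynomial of degree three, Lemma~\ref{class}(c) and \eqref{split} give
\[
\E|R_s|^2+\E|DR_s|^2\le4\E|R_s|^2\le Cd^3\nu^2/s\le C\Psi^2/s .
\]
So Lemma~\ref{path} applies with $a(s)=C\Psi s^{-1/2}$, and
\[
\dhel\big(F,\ F_0+(\cC_F-\cC_{F_0})^{1/2}Z\big)\le C\Psi .
\]
Finally, $d\|\kappa_b\|^2\le C\eta\le Cc_0$. By Lemmas~\ref{wishart}(b) and~\ref{kernel}(d), the last matrix is within Hellinger distance $Cd^{3/2}\tr\kappa_b^3\le C\Psi$ of $\cC_F^{1/2}Z$.
\end{proof}

The lower bound needs one more lemma, which exhibits an upward bias in $\tr\hat A_T$.

\begin{lem}\label{trace}
Let $\mathsf B=X_TX_T^\top-\E X_TX_T^\top$ and $\Lambda=\bar S^{-1}(A\bar S+\bar SA^\top)\bar S^{-1}$. Then
\begin{equation}\label{trid}
2\tr(\hat A_T-A)=-\tr(\Lambda\Delta)+\tr(\Lambda\Delta S^{-1}\Delta)-T^{-1}\tr(\mathsf BS^{-1}),
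\end{equation}
and $\E|\Delta|^2\ge cd^2/T$. Under \eqref{diss}, we also have $cI\le\Lambda\le CI$.
\end{lem}
\begin{proof}
The centered version of $X_tX_t^\top$ is $\iint_{[0,t]^2}e^{-(t-u)A}\dif B^H_u(\dif B^H_v)^\top e^{-(t-v)A^\top}$. Integrating the $t$-derivative of this kernel over $[u\vee v,T]$ gives
\begin{equation}\label{ito}
T^{-1/2}(M+M^\top)=A\Delta+\Delta A^\top+T^{-1}\mathsf B .
\end{equation}
Multiply by $-S^{-1}$ and take traces. The result is
\[
2\tr(\hat A_T-A)=\tr\big[(A\bar S+\bar SA^\top)(S^{-1}-\bar S^{-1})\big]-T^{-1}\tr(\mathsf BS^{-1}).
\]
Since $S^{-1}-\bar S^{-1}=\bar S^{-1}(-\Delta+\Delta S^{-1}\Delta)\bar S^{-1}$, this is \eqref{trid}.

Lemma~\ref{cov} and $\|\cN\|\le L$ give $\cC_M\ge cI$, so $\E|M+M^\top|^2\ge cd^2$. As $|\mathsf B|\prec d$, \eqref{ito} yields $\E|\Delta|^2\ge cd^2/T$.

With the notation of \eqref{Sigma},
\[
A\mathsf A_\xi\mathsf A_\xi^*+\mathsf A_\xi\mathsf A_\xi^*A^\top=\mathsf A_\xi^*+\mathsf A_\xi=\mathsf A_\xi(A+A^\top)\mathsf A_\xi^* .
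\]
So \eqref{diss} gives $A\Sigma+\Sigma A^\top\ge\frac2L\Sigma$, and the bounds on $\Lambda$ follow from Lemma~\ref{structure}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{The upper bound.} Since $\dhel\le\sqrt2$, we may assume that $\Psi\le c_0$. The covariance operators act on a space of dimension $d^2$, so \eqref{deficit} gives $|\cC_{G'}-\cC_F|\le Cd\lambda^2\le C\Psi$. Lemmas~\ref{core} and~\ref{wishart}(a) now prove \eqref{upper}.

\smallskip\noindent\emph{The lower bound for $d\le T^{2/5}$.}
Assume \eqref{diss}, and put $\Psi_*=1\wedge\Psi\ge T^{-1/2}$. Let $\cE=\{\|\Delta\|\le c\}$, with $c$ so small that $cI\le S\le CI$ on $\cE$. Lemmas~\ref{class} and~\ref{structure} give $\|\Delta\|\prec\sqrt{\ell/T}(\sqrt d+d\lambda)\le2\sqrt\ell\,T^{-1/10}$. Hence
\begin{equation}\label{Rbound}
\PP(\cE^c)\le CT^{-2},\qquad\one_\cE|R|\prec\ell\eps(1+\sqrt\eta)\le Cd .
\end{equation}
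It suffices to find a function $\Theta$ on $\R^{d\times d}$, a random variable $\zeta$ equal to $\Theta(Y)$ on $\cE$, and a number $a\ge c\Psi_*$, such that
\begin{equation}\label{test}
\E\Theta(G')=0,\qquad\Theta(G')\prec1,\qquad|\E\zeta|\ge ca,\qquad\zeta\prec1+a .
\end{equation}
Indeed, Lemma~\ref{shift}, \eqref{Rbound} and \eqref{upper} then give
\[
c\Psi_*^2\le\big(\dtv(Y,G')+CT^{-2}\big)\big(C\Psi_*+CT^{-1}\big),
\]
which implies \eqref{lower}. We distinguish three cases. The constant $c_1\in(0,\frac12]$ is chosen in the second.

\smallskip\noindent\emph{Case 1: $H<\frac34$ and $\eps\ge c_1\Psi_*$.} This always holds when $H=\frac12$. Let $\Theta$ be the linear function with $\Theta(Y)=2\sqrt{T/d}\,\tr(\hat A_T-A)$. Then $\Theta(G')=-2d^{-1/2}\tr G$ is centered, with variance $4\cV(\Sigma^{-1})/d\le C$. Following \eqref{trid}, put $\zeta=\sqrt{T/d}\,(\zeta_1+\zeta_2+\zeta_3)$, where
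\begin{gather*}
\zeta_1=-\tr(\Lambda\Delta)-T^{-1}\tr(\mathsf B\bar S^{-1}),\qquad\zeta_2=\one_\cE\tr(\Lambda\Delta S^{-1}\Delta),\\
\zeta_3=-\one_\cE T^{-1}\tr\big(\mathsf B(S^{-1}-\bar S^{-1})\big).
\end{gather*}
The variable $\zeta_1$ is centered and $\zeta_1\prec\sqrt{d/T}$. Next, $\zeta_2\asymp\one_\cE|\Delta|^2$. So $\zeta_2\prec d^2/T$, and $\E\zeta_2\ge cd^2/T$ by Lemma~\ref{trace} and \eqref{Rbound}. Finally, $|\zeta_3|\le C|\mathsf B||\Delta|/T\prec d^2T^{-3/2}$. Thus \eqref{test} holds with $a=\eps$.

\smallskip\noindent\emph{Case 2: either $H=\frac34$, or $\eps<c_1\Psi_*$ and $\eta\ge\Psi_*/2$.} Here $H>\frac12$, $\eta\ge\Psi_*/2$, and $\ell\eps\le2c_1\min\{\eta,\sqrt\eta\}$. When $H=\frac34$, the last inequality follows from $d\le T^{2/5}$ and $T\ge T_0$. Take
\[
\Theta(y)=(|y|^2-\E|G'|^2)/d,\qquad\zeta=\Theta(F+\one_\cE R).
\]
The variable $\Theta(G')$ is centered and $\Theta(G')\prec1$. Since $\ell/T=o(\lambda^2)$, \eqref{deficit} gives $-\E\Theta(F)=\tr(\cC_{G'}-\cC_F)/d\asymp\eta$. By the Poincar\'e inequality,
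\[
\Var\Theta(F)\le4d^{-2}\E\|DF\|^2|F|^2\le C(1+\eta),
\]
so $\Theta(F)\prec1+\eta$ by hypercontractivity. By \eqref{Rbound}, $\zeta-\Theta(F)\prec\ell\eps(1+\sqrt\eta)\le4c_1\eta$. If $c_1$ is small enough, \eqref{test} holds with $a=\eta$.

\smallskip\noindent\emph{Case 3: the remaining case.} Now $\eps+\eta<\Psi_*$. This forces $H=\frac23$, and we have $\eps,\eta\le1$ and $\eps\log T\ge\Psi_*/2$. Take
\[
\Theta(y)=d^{-3/2}\tr y^3,\qquad\zeta=\Theta(F+\one_\cE R).
\]
By symmetry, $\E\Theta(G')=0$. We have $|\nabla\Theta(y)|\le3\|y\|^2/d$ and $\|F\|\prec\sqrt d$. Since $\cC_{G'}\le CI$, a net argument also gives $\|G'\|\prec\sqrt d$. By the Poincar\'e inequality, $\Theta(G')$ and $\Theta(F)$ have bounded variances. By \eqref{Rbound}, $\zeta-\Theta(F)\prec\eps$.

To compute $\E\Theta(F)$ we use \eqref{decomp}. Diagonalizing $\kappa_1$ gives, for a standard Gaussian vector $z\in\R^d$,
\[
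\E\tr W(\kappa_1)^3=\tr\kappa_1^3\ \E\tr(zz^\top-I)^3=(d^3+3d^2+4d)\tr\kappa_1^3 .
\]
Each of the other seven terms of $\E\tr F^3$ is a sum of $d^3$ expectations of products of three entries, at least one of which comes from $F_*$. The product of three second-chaos variables with Hessians $\mathsf H_1,\mathsf H_2,\mathsf H_3$ has mean $\tr(\mathsf H_1\mathsf H_2\mathsf H_3)$, whose modulus is at most $\|\mathsf H_1\||\mathsf H_2||\mathsf H_3|$. By Lemma~\ref{class}(b), each of these expectations is $O(T^{-1/2})$. Lemma~\ref{kernel}(d) and (e) now give $\E\Theta(F)\asymp\eps\log T$. By hypercontractivity, \eqref{test} holds with $a=\eps\log T$.

\smallskip\noindent\emph{The lower bound for $d>T^{2/5}$.}
We show that $\dtv\ge c$. Now $S$ may be nearly singular. Put
\[
\mathsf t=\tr(\Delta S^{-1}\Delta),\qquad\mathsf m=\min\{d^2/T,\ d/\sqrt T\}.
\]
Clearly $\mathsf t\ge|\Delta|^2/\|S\|$. Also $\|S^{-1}\|\le C(1+\mathsf t)$. Indeed, let $x$ be a unit eigenvector of $S$ whose eigenvalue $s$ is less than half the least eigenvalue of $\bar S$. Then $|\Delta x|\ge c$ and $\mathsf t\ge|\Delta x|^2/s$.

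We next control the last term of \eqref{trid}. If $d\le T^{3/4}$, let $\bar X=0$. Otherwise let $\bar X=h^{-1}\int_{T-h}^TX_t\dif t$ with $h=T^{3/4}/d$. In that case $\bar X\bar X^\top\le h^{-1}TS$, and $\E|X_T-X_t|^2\le Cdh$ for $t\in[T-h,T]$. In both cases, therefore,
\[
T^{-1}\bar X^\top S^{-1}\bar X\le dT^{-3/4},\qquad\E|X_T-\bar X|^2\le CT^{3/4}.
\]
Consequently,
\[
T^{-1}\tr(\mathsf BS^{-1})\le T^{-1}X_T^\top S^{-1}X_T\le2dT^{-3/4}+CT^{-1}|X_T-\bar X|^2(1+\mathsf t).
\]

By Lemma~\ref{trace}, hypercontractivity and the Paley-Zygmund inequality, there is a constant $p_0>0$ such that $|\Delta|^2\ge cd^2/T$ with probability at least $2p_0$. By Lemma~\ref{class}(a) and Markov's inequality, the following bounds hold together with this one on an event of probability at least $p_0$:
\[
\|S\|\le C(1+d/\sqrt T),\qquad|\tr(\Lambda\Delta)|\le C\sqrt{\ell d/T},\qquad|X_T-\bar X|^2\le CT^{3/4}.
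\]
On that event $\mathsf t\ge c\,\mathsf m$, and \eqref{trid} gives
\[
2\tr(\hat A_T-A)\ge c\,\mathsf t-C\sqrt{\ell d/T}-2dT^{-3/4}-CT^{-1/4}(1+\mathsf t)\ge c\,\mathsf m .
\]
The last step holds because $\sqrt{\ell d/T}$, $dT^{-3/4}$ and $T^{-1/4}$ are all $o(\mathsf m)$ as $T\to\infty$, uniformly in $d>T^{2/5}$.

On the other hand, $T^{-1/2}\tr G$ is centered with variance $\cV(\Sigma^{-1})/T\le C\ell d/T=o(\mathsf m^2)$. By Chebyshev's inequality, the total variation distance is at least $p_0/2$ for $T\ge T_0$. This completes the proof of \eqref{lower}.
\end{proof}

\end{document}
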